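# Proximal ADMM as a Penalty Method with Momentum: A Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networked agents with nonconvex costs and shared linear constraints can be coordinated by a parallel ADMM whose multiplier is discounted at a rate $\tau\in(0,1)$. The convergence theorem of Yang, Jia, Xu, Guan and Spanos for this method rests on a primal-dual Lyapunov function. This paper gives a shorter proof. We rewrite the method as a quadratic penalty method with a momentum term. That term is a running average of the primal steps, so convexity of the squared norm controls it, and the augmented Lagrangian is never needed. For $\tau\le 1/2$ we obtain the theorem under its original parameter condition. For $\tau>1/2$ the published statement is false, as a scalar example with an orbit of period two shows. We determine exactly which inequality has to be added, and the same proof covers the corrected statement.

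## 1 Introduction

In a large network it is often impractical to collect all data in one place, so each agent solves a small problem of its own and a multiplier enforces the shared constraints. We consider such a scheme for the problem

$$
\min_{x=(x_i)_{i=1}^N}\ F(x)=g(x)+\sum_{i=1}^N f_i(x_i)
\quad\text{s.t.}\quad \sum_{i=1}^N A_ix_i=b,\quad x_i\in X_i. \tag{P}
$$

Agent $i$ chooses $x_i$ from a compact convex set $X_i\subset\mathbb R^{n_i}$. The costs $f_i$ and $g$ are smooth and may be nonconvex.

For convex problems, parallel (Jacobian) versions of the alternating direction method of multipliers (ADMM) are well understood [2]. For nonconvex problems, the usual analysis controls the multiplier through a smooth, unconstrained last block [3], which (P) does not have. One remedy is to discount the multiplier. Table 1 lists the closest works that do so.

**Table 1.** Nonconvex methods with a discounted multiplier (AL: augmented Lagrangian).

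| Type | Method | Scheme | Multiplier in the primal step | Basis of the proof | Papers |
|---|---|---|---|---|---|
| 1 | Perturbed AL | One block | $(1-\tau)\lambda^k$ | Modified AL | [5, 6] |
| 2 | Dampened or perturbed ADMM | Gauss-Seidel | $(1-\tau)\lambda^k$ | Modified AL | [7, 8] |
| 3 | Proximal ADMM | Jacobian | $\lambda^k$ | Modified AL | [1] |
| 3 | Proximal ADMM | Jacobian | $\lambda^k$ | Penalty function and averaging | This paper |

Type 1 includes the method of Hajinezhad and Hong [5], whose potential function develops the one in [4]. Type 2 applies the discount to sequential block updates. Both types concern iterations different from the one studied here, as does the recent adaptive parallel method of [9].

Type 3 is the method of Yang et al. [1], and their proof is the only one we know of its convergence theorem. It takes five propositions and two appendices. It tracks a regularized AL through the primal and dual steps and derives a separate recursion for the multiplier increments. It then combines the two into a Lyapunov function and bounds that function from below.

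We keep two ingredients of that proof. One is the elementary bound on the multiplier. The other, also found in [4, 5], is to test two consecutive optimality conditions and combine them with a free weight; in control terms this is a Zames–Falb multiplier [10]. It is also known that discounting amounts to a quadratic regularization in the dual variable [8, Remark 1], which links the fixed points to a quadratic penalty. The simplification here comes from using the penalty form at every iterate. The contributions are as follows.

- We write the iteration as a penalty method with momentum in the spirit of [11]. One averaging inequality then replaces both the AL computation and the estimate for the multiplier increments.
- We prove [1, Theorem 1] for exactly those pairs $(\tau,c)$ in its statement for which it is true. These include all pairs with $\tau\le1/2$.
- We give a counterexample for each of the remaining pairs.

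Section 2 recalls the algorithm, Section 3 contains the complete proof, and Section 4 gives the counterexample. Section 5 concludes.

## 2 Proximal ADMM

### 2.1 Notations

Put $X=X_1\times\dots\times X_N$, $A=(A_1,\dots,A_N)$ and $f(x)=\sum_i f_i(x_i)$. Norms are Euclidean, $\|v\|_M^2=v^\top Mv$, and $N_X(x)$ is the normal cone of $X$ at $x$. For any sequence, $\Delta v^k:=v^k-v^{k-1}$. In particular, $\Delta\|v^k\|^2=\|v^k\|^2-\|v^{k-1}\|^2$.

For real sequences we write $a_k\lesssim b_k$, or $b_k\gtrsim a_k$, if

$$a_k\le b_k+\Delta s_k\quad(k\ge3)\qquad\text{for some bounded real sequence } (s_k).$$

Such relations can be chained, added and multiplied by nonnegative constants. They imply $\sum_{k=3}^K a_k\le\sum_{k=3}^K b_k+C$ with $C$ independent of $K$.

### 2.2 Algorithm

**Algorithm 1** ([1]). Choose $\rho>0$, $\beta\ge0$, $\tau\in(0,1)$, matrices $B_i$ and a starting point $(x^0,\lambda^0)$. For $k=1,2,\dots$ perform the following steps.

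*Primal update*, for all $i$ in parallel:

$$
\begin{aligned}
x_i^{k}\in\arg\min_{x_i\in X_i}\Big\{&f_i(x_i)+\langle\nabla_i g(x^{k-1})+A_i^\top\lambda^{k-1},x_i\rangle\\
&+\frac\rho2\Big\|A_ix_i+\sum_{j\ne i}A_jx_j^{k-1}-b\Big\|^2+\frac\beta2\|B_i(x_i-x_i^{k-1})\|^2\Big\}.
\end{aligned}\tag{1}
$$

*Dual update:*

$$\lambda^{k}=(1-\tau)\lambda^{k-1}+\rho(Ax^{k}-b).\tag{2}$$

The displayed subproblem in [1] has misprints in its multiplier and proximal terms. Equation (1) is the version analyzed in [1, Appendix A]. As there, we set

$$Q:=\operatorname{diag}\big(\rho A_i^\top A_i+\beta B_i^\top B_i\big)_{i=1}^N-\rho A^\top A.$$

## 3 Convergence Analysis

### 3.1 Main assumptions

We work in the setting of [1].

- **(A1)** The functions $f$ and $g$ are continuously differentiable, and their gradients are Lipschitz on $X$ with moduli $L_f$ and $L_g$. As usual, the moduli are taken so that $\rho_F:=L_f+L_g>0$.
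- **(A2)** Each $X_i$ is nonempty, compact and convex. In particular, $F$ is bounded on $X$.

### 3.2 Main results

The proof has two steps. We first put the iteration in penalty form, and then show that its steps are square summable. Define

$$
d^k:=\Delta x^k,\qquad r^k:=Ax^k-b,\qquad h^k:=\nabla f(x^k)+\nabla g(x^{k-1}),
$$

$$
u^k:=\frac\tau\rho\,\Delta\lambda^k,\qquad \sigma:=\frac{\rho(1+\tau)}{\tau}.
$$

**Proposition 1.** *The sequences $(x^k)$ and $(\lambda^k)$ are bounded. For $k\ge2$,*

$$p^k:=h^k+\sigma A^\top r^k+Qd^k-\frac{\rho}{\tau^2}A^\top u^k\ \in\ -N_X(x^k),\tag{3}$$

$$u^k=(1-\tau)u^{k-1}+\tau Ad^k.\tag{4}$$

**Proof of Prop. 1.** We have $x^k\in X$ for $k\ge1$. With $R=\max_{x\in X}\|Ax-b\|$, induction on (2) gives $\|\lambda^k\|\le\max\{\|\lambda^0\|,\rho R/\tau\}$.

Since $A_ix_i^k+\sum_{j\ne i}A_jx_j^{k-1}-b=r^k-Ad^k+A_id_i^k$, the first-order conditions of (1), stacked over $i$, read

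$$h^k+A^\top(\lambda^{k-1}+\rho r^k)+Qd^k\in-N_X(x^k).$$

By (2), $\lambda^{k-1}=(\rho r^k-\Delta\lambda^k)/\tau$. Substituting this gives (3). Applying $\Delta$ to (2) gives (4). ∎

Relation (3) describes a proximal step, with $g$ linearized, on the penalty function

$$\Phi(x)=F(x)+\frac\sigma2\|Ax-b\|^2.$$

The step is perturbed by a momentum term $u^k$, which by (4) is a running average of the vectors $Ad^k$. The next proposition weighs this momentum against the curvature of the penalty.

**Proposition 2.** *Let $Q\succeq0$. Suppose that for some $\gamma\ge0$ with $t:=\tau(1+\gamma)\le1$,*

$$
M:=2Q+\eta\rho A^\top A-(2\gamma+1)\rho_FI\succ0,
\qquad\text{where}\quad
\eta:=(2\gamma+1)\frac{1+\tau}{\tau}-\frac2{\tau^2}.
$$

*Then $\sum_k\|d^k\|^2<\infty$ and $\sum_k\|u^k\|^2<\infty$.*

**Proof of Prop. 2.** For a sequence $v$ and $k\ge3$, put $W_k(v):=\langle v^k+\gamma\Delta v^k,d^k\rangle$. By (3), $\langle p^k,d^k\rangle\le0\le\langle p^{k-1},d^k\rangle$, so

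$$W_k(p)=(1+\gamma)\langle p^k,d^k\rangle-\gamma\langle p^{k-1},d^k\rangle\le0.\tag{5}$$

We estimate $W_k$ on each of the four terms of $p$. All sequences below are bounded by Prop. 1.

*Cost.* Apply Taylor's inequality to $f$ at $x^k$ and to $g$ at $x^{k-1}$ for the first line below, and (A1) directly for the second:

$$
\begin{aligned}
\langle h^k,d^k\rangle&\ge\Delta F(x^k)-\tfrac{\rho_F}2\|d^k\|^2,\\
\langle\Delta h^k,d^k\rangle&\ge-L_f\|d^k\|^2-L_g\|d^{k-1}\|\|d^k\|\ \ge\ \tfrac{L_g}2\Delta\|d^k\|^2-\rho_F\|d^k\|^2.
\end{aligned}
$$

Hence $W_k(h)\gtrsim-(\gamma+\frac12)\rho_F\|d^k\|^2$.

*Penalty.* Since $\Delta r^k=Ad^k$,

$$W_k(A^\top r)=\tfrac12\Delta\|r^k\|^2+(\gamma+\tfrac12)\|Ad^k\|^2\gtrsim(\gamma+\tfrac12)\|Ad^k\|^2.$$

*Proximal term.* Since $Q\succeq0$,

$$W_k(Qd)=\|d^k\|_Q^2+\tfrac\gamma2\big(\Delta\|d^k\|_Q^2+\|\Delta d^k\|_Q^2\big)\gtrsim\|d^k\|_Q^2.$$

*Momentum.* By (4) and convexity, $\|u^k\|^2\le(1-\tau)\|u^{k-1}\|^2+\tau\|Ad^k\|^2$. That is,

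$$\|u^{k-1}\|^2\le\|Ad^k\|^2-\tau^{-1}\Delta\|u^k\|^2\lesssim\|Ad^k\|^2.\tag{6}$$

Also by (4), $u^k+\gamma\Delta u^k=(1-t)u^{k-1}+tAd^k$. Since $t\le1$,

$$W_k(A^\top u)\le\tfrac{1-t}2\big(\|u^{k-1}\|^2+\|Ad^k\|^2\big)+t\|Ad^k\|^2\lesssim\|Ad^k\|^2.$$

Inserting the four estimates into (5) gives

$$
0\gtrsim\|d^k\|_Q^2+\Big((\gamma+\tfrac12)\sigma-\frac\rho{\tau^2}\Big)\|Ad^k\|^2-(\gamma+\tfrac12)\rho_F\|d^k\|^2=\tfrac12\|d^k\|_M^2.
$$

As $M\succ0$, summation yields $\sum_k\|d^k\|^2<\infty$. Summing (6) then yields $\sum_k\|u^k\|^2<\infty$. ∎

It remains to choose $\gamma$ and pass to the limit. We use the solution concept of [1].

**Definition 1 (Approximate stationary solution).** A pair $(x,\lambda)$ with $x\in X$ is an *$\epsilon$-stationary solution* of (P) if

$$\operatorname{dist}\big(0,\nabla F(x)+A^\top\lambda+N_X(x)\big)+\|Ax-b\|\le\epsilon.$$

**Theorem 1.** *Suppose that the parameters of Algorithm 1 and a number $c$ satisfy*

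$$
\tau\in(0,1),\qquad c>\frac{2-\tau}{2\tau(1+\tau)},\qquad Q\succeq0,\qquad 2Q+\rho A^\top A\succeq(2c+1)\rho_FI.\tag{C1}
$$

*If $\tau>1/2$, suppose also that*

$$c>\frac1{2(1-\tau)}.\tag{C2}$$

*(a) The sequences $(x^k)$ and $(\lambda^k)$ are bounded, and their increments are square summable. In particular, $x^{k+1}-x^k\to0$ and $\lambda^{k+1}-\lambda^k\to0$.*

*(b) For every cluster point $(x^*,\lambda^*)$, the pair $(x^*,(1+\tau)\lambda^*)$ is a $\tau\rho^{-1}\|\lambda^*\|$-stationary solution of (P).*

**Proof of Theorem 1.** (a) By Props. 1 and 2, it suffices to find $\gamma\ge0$ with $t\le1$ and $M\succ0$.

If $\tau\le1/2$, take $\gamma=\frac{2-\tau}{2\tau(1+\tau)}$. Then $t=\frac{2+\tau+2\tau^2}{2+2\tau}\le1$. Also $2\gamma+1=\frac{2+\tau^2}{\tau(1+\tau)}$, so $\eta=1$. By (C1),

$$M\succeq2(c-\gamma)\rho_FI\succ0.$$

If $\tau>1/2$, take $\gamma=\frac{1-\tau}\tau$. Then $t=1$ and $\eta=\gamma\in(0,1)$. By (C1) and (C2),

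$$M\succeq\gamma(2Q+\rho A^\top A)-(2\gamma+1)\rho_FI\succeq\frac{2c(1-\tau)-1}{\tau}\,\rho_FI\succ0.$$

(b) Pass to the limit along a subsequence converging to $(x^*,\lambda^*)$, using $d^k\to0$ and $u^k\to0$. From (2) we get $Ax^*-b=\tau\rho^{-1}\lambda^*$. Therefore

$$p^k\to\nabla\Phi(x^*)=\nabla F(x^*)+(1+\tau)A^\top\lambda^*.$$

The inequalities $\langle p^k,x-x^k\rangle\ge0$, $x\in X$, persist in the limit, so $-\nabla\Phi(x^*)\in N_X(x^*)$. Thus the first term in Definition 1 is zero and the second equals $\tau\rho^{-1}\|\lambda^*\|$. ∎

**Remark 1.** Condition (C1) is the hypothesis of [1, Theorem 1]. Convergence is defined there by the two limits in (a), and (b) is stated for a limit of the iterates, with $(1+\tau)\lambda^*$ misprinted as $(1+\tau\lambda^*)$. Our proofs of boundedness, and of (b) for a convergent sequence, do not use (C2). It enters only in showing that the increments vanish, and Section 4 shows that it is necessary there.

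The penalty form also shows that any accuracy can be reached by increasing $\rho$. The following counterpart of [1, Corollary 1] has a different constant and allows any starting point.

**Corollary 1.** *In the setting of Theorem 1, suppose that (P) is feasible. Let $G=\max_X\|\nabla F\|$ and let $D$ be the diameter of $X$. If $\epsilon>0$ and $\rho\ge\frac{\tau GD}{(1+\tau)\epsilon^2}$, then the pairs in Theorem 1(b) are $\epsilon$-stationary.*

**Proof of Corollary 1.** We use the standard estimate for quadratic penalties. For a feasible $\bar x$, the inequality $\langle\nabla\Phi(x^*),\bar x-x^*\rangle\ge0$ gives

$$\sigma\|Ax^*-b\|^2\le\langle\nabla F(x^*),\bar x-x^*\rangle\le GD\le\sigma\epsilon^2.\qquad∎$$

## 4 A Numerical Example

We show that (C2) cannot be relaxed. Take any $\tau\in(1/2,1)$ and any $c$ with

$$\frac{2-\tau}{2\tau(1+\tau)}<c\le\frac1{2(1-\tau)}.$$

This range always contains $c=1$. Choose $\beta\in[0,1)$ so small that $L:=1-\tau+2\beta\le\frac1{2c}$. One can take $\beta>0$ unless $c$ is the right endpoint. Consider the problem

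$$\min_x\ -\frac L2x^2\quad\text{s.t.}\quad x=0,\quad -1\le x\le1,\tag{P1}$$

with $N=1$, $g=0$, $A=B_1=1$, $b=0$ and $\rho=2-\tau$. Here $\rho_F=L$, $Q=\beta\ge0$ and

$$2Q+\rho A^\top A=L+1\ge(2c+1)L,$$

so (C1) holds.

Suppose that $x^{k-1}=\lambda^{k-1}=s\in[-1,1]$. Since $\rho+\beta-L=1-\beta>0$, the objective in (1) equals $\frac{1-\beta}2(x+s)^2$ up to a constant. Its unique minimizer is $x^k=-s$. Then (2) gives $\lambda^k=(1-\tau)s-(2-\tau)s=-s$. Starting from $x^0=\lambda^0=1$, we obtain

$$x^k=\lambda^k=(-1)^k,$$

and neither increment tends to zero. Taking $N$ copies with $A=I$ gives the same behavior for any number of agents.

For instance, $\tau=\frac34$, $c=\frac12$, $\rho=\frac54$, $\beta=\frac18$ and $L=\frac12$ satisfy every inequality of (C1) strictly, and the iterates oscillate forever.

The gap in [1] lies in its Appendix A. There, Young's inequality for two consecutive multiplier increments is multiplied by $1-2\tau$, which is negative when $\tau>1/2$. The experiments in [1] use $\tau\le0.1$ and are not affected.

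## 5 Conclusion and Future Work

The discounted proximal ADMM is a quadratic penalty method whose momentum is an average of past steps. Its convergence theorem follows from this observation and four elementary estimates. The original condition (C1) suffices for $\tau\le1/2$, and for larger $\tau$ the missing requirement is exactly (C2). A natural next question is whether the penalty form also shortens the complexity analyses of the Gauss-Seidel methods in [7, 8].

## References

[1] Y. Yang, Q.-S. Jia, Z. Xu, X. Guan, and C. J. Spanos, "Proximal ADMM for nonconvex and nonsmooth optimization," arXiv:2205.01951, 2022.

[2] W. Deng, M.-J. Lai, Z. Peng, and W. Yin, "Parallel multi-block ADMM with $o(1/k)$ convergence," *Journal of Scientific Computing*, vol. 71, pp. 712–736, 2017.

[3] Y. Wang, W. Yin, and J. Zeng, "Global convergence of ADMM in nonconvex nonsmooth optimization," *Journal of Scientific Computing*, vol. 78, pp. 29–63, 2019.

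[4] M. Hong, "Decomposing linearly constrained nonconvex problems by a proximal primal dual approach: Algorithms, convergence, and applications," arXiv:1604.00543, 2016.

[5] D. Hajinezhad and M. Hong, "Perturbed proximal primal-dual algorithm for nonconvex nonsmooth optimization," *Mathematical Programming*, vol. 176, pp. 207–245, 2019.

[6] J. G. Melo, R. D. C. Monteiro, and H. Wang, "Iteration-complexity of an inexact proximal accelerated augmented Lagrangian method for solving linearly constrained smooth nonconvex composite optimization problems," arXiv:2006.08048, 2020.

[7] W. Kong and R. D. C. Monteiro, "Global complexity bound of a proximal ADMM for linearly-constrained nonseparable nonconvex composite programming," arXiv:2110.12502, 2021.

[8] Y. Zhou, X. Shi, L. Guo, J. Cao, and M. Abdel-Aty, "Perturbed proximal gradient ADMM for nonconvex composite optimization," arXiv:2504.12759, 2025.

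[9] L. F. Maia, R. D. C. Monteiro, and G. N. Silva, "A parallel adaptive proximal ADMM for linearly constrained separable composite optimization problems," arXiv:2611.00570, 2026.

[10] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM Journal on Control*, vol. 6, pp. 89–108, 1968.

[11] B. T. Polyak, "Some methods of speeding up the convergence of iteration methods," *USSR Computational Mathematics and Mathematical Physics*, vol. 4, no. 5, pp. 1–17, 1964.
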